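\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}

\title{A quantitative Stein characterisation of the generalized hyperbolic distribution with a constant of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
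We strengthen Gaunt's Stein characterisation of the generalized hyperbolic (GH) distribution to an inequality in total variation distance. For all parameters $\lambda\in\R$, $\delta>0$ and $\alpha>|\beta|$, the constant in this inequality is explicit and within a factor of 72 of the best possible. To prove it, we write the singular GH Stein equation as a non-singular first order system. For bounded and for Lipschitz test functions, we determine the optimal uniform bound on the solution of this system up to absolute constants. We also bound the derivatives of the solution. Finally, we find all polynomial Stein operators of the GH distribution. One of them is a characterising operator of order three with no real singularity, and no non-zero operator of lower order is free of real singularities.
\end{abstract}

\noindent{\bf AMS 2010 Subject Classification:} 60F05; 60E05; 62E10

\section{Introduction}

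Stein's method \cite{stein} starts from the fact that $W$ is standard normal precisely when $\E[f'(W)-Wf(W)]$ vanishes for all suitable $f$. This characterisation is useful because it is stable: if these expectations are small, then $W$ is close to normal. Stability is proved by bounding the solution of the associated Stein equation, and the bounds are known as Stein factors. We refer to \cite{chen,ley} for the general theory.

This paper concerns the generalized hyperbolic (GH) distribution of Barndorff-Nielsen \cite{barndorff}. Throughout, $\lambda\in\R$, $\delta>0$ and $\alpha>|\beta|$. The location parameter only translates the results, so we take it to be zero. Let
\[
\gamma=\sqrt{\alpha^2-\beta^2},\quad \omega=\delta\gamma,\quad \Lambda=\sqrt{\lambda^2+\omega^2},\quad r=\sqrt{x^2+\delta^2},\quad D=\frac{\mathrm d}{\mathrm dx}+\beta .
\]
We write $Z\sim GH(\lambda,\alpha,\beta,\delta,0)$ for a random variable with density
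\begin{equation}\label{pdf}
p(x)=c\,\e^{\beta x}r^{\lambda-1/2}K_{\lambda-1/2}(\alpha r),\qquad c=\frac{\gamma^\lambda}{\sqrt{2\pi}\,\alpha^{\lambda-1/2}\delta^\lambda K_\lambda(\omega)},
\end{equation}
where $K_\nu$ is the modified Bessel function of the second kind. Gaunt \cite[Proposition 3.1]{gaunt gh} showed that this law is characterised by the operator
\begin{equation}\label{sing}
\cA f=\frac{r^2}{x}D^2f+\Big(2\lambda-\frac{\delta^2}{x^2}\Big)Df-\alpha^2xf .
\end{equation}
His result is qualitative. For bounded $h$ he found a bounded solution of the Stein equation
\begin{equation}\label{stein}
\cA f=\tilde h,\qquad \tilde h=h-\E h(Z),
\end{equation}
but did not determine the constants. He also pointed to the singularity at $x=0$ as an obstacle to approximation theorems, and left it untreated.

Explicit Stein factors are known for limiting cases of the GH family: see \cite{gaunt vg,dgv,gaunt factors} for the variance-gamma distribution, \cite{schoutens,dgv} for Student's $t$-distribution and \cite{konzou} for the generalized inverse Gaussian (GIG) distribution. Two general theories also cover GH laws, using other operators. The density approach \cite{ley}, for which Rapin and Swan \cite{rapin} have recently obtained sharp pointwise bounds, uses first order operators. For (\ref{pdf}), their coefficients involve ratios of Bessel functions. Since GH laws are self-decomposable \cite{halgreen}, one may also use the non-local operator of Arras and Houdr\'e \cite{arras}, which is built from the L\'evy measure. We know of no explicit bounds for (\ref{stein}) over the full GH family.

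We obtain such bounds, together with matching lower bounds. Call $f\in C^1(\R)$ \emph{admissible} if $Df=xg$ for a locally absolutely continuous function $g$. For smooth $f$ this just says that $Df(0)=0$, which is in any case necessary for $\E|\cA f(Z)|<\infty$. For admissible $f$, (\ref{sing}) becomes
\begin{equation}\label{reg}
\cA f=r^2Dg+(2\lambda+1)xg-\alpha^2xf,
\end{equation}
which we take as the definition of $\cA f$ on all of $\R$. We measure $f$ by the vector
\[
\bu_f=(\alpha f,\,rg),
\]
writing $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its supremum over $\R$. In particular, $\|f\|\le\|\bu_f\|/\alpha$ and $\|f'\|\le\sqrt2\|\bu_f\|$. The Stein factors turn out to be governed by the two numbers
\begin{equation}\label{sdef}
s=2K_\lambda(\omega)\exp\big(\Lambda-\lambda\operatorname{arsinh}(\lambda/\omega)\big),\qquad s_1=\frac{\alpha+|\beta|\Lambda s}{\gamma^2}.
\end{equation}
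Up to absolute constants, $s$ equals $\Lambda^{-1/2}$ if $\Lambda\ge1$, and $\min\{\Lambda^{-1},\log(\e/\omega)\}$ if $\Lambda\le1$. Theorem \ref{factors} shows that
\begin{equation}\label{two}
\frac s8\le\sup_{0\le h\le1}\inf_f\|\bu_f\|\le9s,\qquad \frac{s_1}{10}\le\sup_{\|h'\|\le1}\inf_f\|\bu_f\|\le120s_1,
\end{equation}
where the infima run over the admissible solutions of (\ref{stein}). It also bounds the derivatives of the solution; we do not claim that these further bounds are optimal. From it we deduce our main result, Theorem \ref{main}: every random variable $W$ satisfies
\[
\dTV(W,Z)\le 9s\,\Delta(W),
\]
where $\Delta(W)$ is the supremum of $|\E\cA f(W)|$ over a normalised class of smooth, compactly supported, admissible functions. For no choice of parameters can $9s$ be replaced by a number below $s/8$.

The solution formula of \cite{gaunt gh} does not give (\ref{two}), since it can be exponentially large in $\delta$ when $\beta\ne0$ (Remark \ref{large}). We change its base point to one determined by the law $GH(-\lambda,\alpha,-\beta,\delta,0)$. The two integrals in the formula are then controlled by one weighted Cheeger inequality, applied once to this law and once to $Z$.

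The singularity can also be removed from the operator itself. In Theorem \ref{poly} we show that
\begin{equation}\label{third}
\cT\phi=(x^2+\delta^2)D^3\phi+(2\lambda+1)xD^2\phi-\alpha^2x^2D\phi+\alpha^2x\phi
\end{equation}
characterises $Z$ on $C_c^\infty(\R)$, and we describe all polynomial Stein operators of $Z$. For the normal distribution, such a description was given by Azmoodeh, Gasbarra and Gaunt \cite{agg}.

Section 2 contains the inequalities for GH distributions on which the proofs rest. In Section 3, we state and prove the theorems and then discuss limiting cases. Facts about Bessel functions are collected in the Appendix.

\section{Inequalities for generalized hyperbolic distributions}

We use the following further notation:
\[
\ell=|\lambda|,\quad \nu=\lambda-\tfrac12,\quad \kappa=\omega+4\ell,\quad \sigma=2+\sqrt\kappa,\quad z=\alpha r,\quad t=x/r .
\]
Bessel functions are evaluated at $z$ unless another argument is shown. We put
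\[
K_\pm=K_{\ell\pm1/2},\quad I_\pm=I_{\ell\pm1/2},\quad R=K_+/K_-,\quad M(z)=\max_{w\in\R}\e^{\lambda w-z\cosh w}.
\]
Thus $\{K_\nu,K_{\nu+1}\}=\{K_-,K_+\}$, and $K_-\le K_+$ by Lemma \ref{bessel}. The symbol $\asymp$ denotes equality up to absolute constants.

Let $U$ have the log-concave density $q(w)=\e^{\lambda w-\omega\cosh w}/(2K_\lambda(\omega))$, and let $N\sim N(0,1)$ be independent of $U$. The mixture representation of the GH law \cite{bks} reads
\begin{equation}\label{mix}
Z=\beta V+\sqrt VN,\qquad V=(\delta/\gamma)\e^U .
\end{equation}
Given $Z=x$, the density of $V$ is proportional to $v^{\nu-1}\e^{-(r^2/v+\alpha^2v)/2}$, so that
\begin{equation}\label{cond}
\E[V^k\mid Z=x]=(r/\alpha)^kK_{\nu+k}/K_\nu .
\end{equation}
The constant in (\ref{sdef}) is $s=1/\max q=S(\omega)$, where $S(z)=2K_\lambda(z)/M(z)$.

\begin{lemma}\label{slem}
The function $S$ is decreasing, and $\sigma s\ge2$. Moreover, $s\asymp\Lambda^{-1/2}$ if $\Lambda\ge1$, and $s\asymp\min\{\Lambda^{-1},\log(\e/\omega)\}$ if $\Lambda\le1$. In particular, $\sigma s\asymp1+s$.
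\end{lemma}

\begin{proof}
Centring $q$ at its mode, and reflecting if $\lambda<0$, gives
\[
s=\int_\R\e^{-\psi(w)}\dd w,\qquad \psi(w)=\Lambda(\cosh w-1)+\ell(\sinh w-w).
\]
This decreases in $\omega$. Next, let $\xi=\omega\sinh U-\lambda=-q'(U)/q(U)$. Then $\E|\xi|=2/s$, and integration by parts gives $\E\xi^2=\E[\omega\cosh U]\le\omega+\ell+\E|\xi|$. Hence $2/s\le1+\sqrt{\omega+\ell}\le\sigma$.

As $\psi$ is convex with minimum $0$, $s$ is comparable to the length of $\{\psi\le1\}$. On $[-1,1]$ we have $\psi(w)\asymp\Lambda w^2$, which settles the case $\Lambda\ge1$. Let $\Lambda\le1$. For $w\ge0$,
\[
\psi(w)\ge\psi(-w)=\tfrac12(\Lambda+\ell)(\e^{-w}-1+w)+\tfrac12(\Lambda-\ell)(\e^w-1-w).
\]
The first term takes the values $1/2$ and $1$ at points $w\asymp\Lambda^{-1}$. The second does so at points $w\asymp\log(\e/\omega)$, because $\omega^2/2\le\Lambda-\ell\le\omega$. The estimate for $s$ follows.
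\end{proof}

Let $F$ be the distribution function of $Z$. Our estimates are expressed through the weighted density
\[
P(x)=c\,\e^{\beta x}r^{\nu+1}K_+ ,
\]
which equals $rRp$ if $\lambda\ge0$ and $rp$ if $\lambda<0$. The first inequality below is a weighted Cheeger inequality. Its proof uses the standard device of tensorising an $L^1$ Poincar\'e inequality (see \cite{bh}).

\begin{lemma}\label{Plem}
\begin{itemize}
\item[(i)] $F(1-F)\le\frac54sP$ and $P\le\sqrt2/s$ on $\R$.
\item[(ii)] $P$ vanishes at $\pm\infty$, and there is a point $a$ such that $P$ increases on $(-\infty,a]$ and decreases on $[a,\infty)$.
\item[(iii)] $\gamma^2|x|p\le2\alpha|P'|+|\beta|\kappa p$ on $\R$, and $\gamma^2\E|Z|\le4\sqrt2\alpha/s+|\beta|\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $X,X'$ are independent with distribution function $G$, and $H$ is smooth, then
\begin{equation}\label{gini}
\E|H(X)-H(X')|\le2\int_\R|H'|\,G(1-G),
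\end{equation}
with equality for monotone $H$. For $X=U$, log-concavity makes $q\circ G^{-1}$ concave on $(0,1)$ (see \cite{bobkov}). This function is non-negative with maximum $1/s$, so $G(1-G)\le\min\{G,1-G\}\le sq$. For $X=N$, $G(1-G)$ is at most $\sqrt{\pi/8}$ times the density \cite[Lemma 2.3]{chen}.

Let $0\le\phi'\in C_c^\infty(\R)$, and let $Z'$ be an independent copy of $Z$. In (\ref{mix}), the derivatives of $Z$ with respect to $U$ and $N$ are $(Z+\beta V)/2$ and $\sqrt V$. Replace $U$ and $N$ by independent copies, one at a time, and apply (\ref{gini}) at each step. This gives
\[
2\int_\R\phi'F(1-F)=\E|\phi(Z)-\phi(Z')|\le\E\Big[\phi'(Z)\Big(s|Z|+s\alpha V+\sqrt{\pi V/2}\Big)\Big].
\]
Since $\phi'$ is arbitrary, (\ref{cond}) yields
\[
2F(1-F)\le c\,\e^{\beta x}r^{\nu+1}\Big(sK_\nu+sK_{\nu+1}+\sqrt{\pi/(2z)}\,K_\lambda\Big).
\]
As $z\ge\omega$, we have $K_\lambda=\frac12S(z)M(z)\le\frac12sM(z)$. By Lemma \ref{bessel}(ii), the last term in the bracket is therefore at most $\frac12sK_+$. This proves the first inequality.

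For the second, Lemma \ref{bessel}(ii) gives
\[
P(x)\le\frac1{\sqrt2K_\lambda(\omega)}\max_w\Big(\frac{\gamma r\e^w}{\alpha\delta}\Big)^\lambda\e^{\beta x-z\cosh w}.
\]
Define $v$ and $w'$ by $v=(r/\alpha)\e^w=(\delta/\gamma)\e^{w'}$. Then $z\cosh w-\beta x=\omega\cosh w'+(x-\beta v)^2/(2v)$. So the maximum is at most $M(\omega)=2K_\lambda(\omega)/s$.

(ii) By (\ref{diff}),
\begin{equation}\label{logP}
P'/P=\beta-\alpha t/R-(\ell-\lambda)t/r,
\end{equation}
which tends to $\beta\mp\alpha$ as $x\to\pm\infty$. It remains to show that $P'$ changes sign only once. If $\lambda\ge0$, this holds because $R$ is non-increasing in $z$, so that $t/R$ is increasing in $x$. If $\lambda<0$, put $\zeta=\alpha x-\beta r$ and $B(z)=2\ell-z+z/R$. Then
\[
-r^2P'/P=r\zeta+t\,zB(z)/\alpha .
\]
Here $(r\zeta)'=\alpha(r+x^2/r)-2\beta x>0$. Lemma \ref{bessel}(i) gives $z/R\ge z-\ell$. Hence $B\ge0$ and
\[
\frac{\mathrm d}{\mathrm dz}(zB)=2(\ell-z+z/R)-z^2R'/R^2\ge0 .
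\]
Thus $-r^2P'/P$ is increasing in $x$.

(iii) With $\zeta=\alpha x-\beta r$ we have $\zeta^2+\omega^2=(\alpha r-\beta x)^2$. Therefore
\[
\gamma^2x=\Xi(\zeta),\qquad\text{where}\quad\Xi(w)=\alpha w+\beta\sqrt{w^2+\omega^2}.
\]
The function $\Xi$ is increasing, and $|\Xi(w)|\le2\alpha|w|+|\beta|\omega$. Let $\eta=-P'/p$. If $\lambda\ge0$, then (\ref{logP}) and Lemma \ref{bessel}(i) give $|\eta-\zeta|=|\beta|r(R-1)\le2\ell|\beta|/\alpha$. Hence $\gamma^2|x|\le2\alpha|\eta|+|\beta|\kappa$. If $\lambda<0$, then $\eta-\zeta=tB$ has the sign of $x$, so $\gamma^2|x|\le|\Xi(\eta)|$ and the same bound holds. To bound $\E|Z|$, integrate and use $\int|P'|=2P(a)\le2\sqrt2/s$.
\end{proof}

\begin{lemma}\label{hardy}
Let $T_x=[x,\infty)$ for $x\ge a$ and $T_x=(-\infty,x]$ for $x<a$. Suppose that $\varphi$ is measurable and $0\le\varphi(x)\le c_0+c_1|x|$, where $c_0,c_1\ge0$. Then, for every $x$, both
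\[
\frac1{P(x)}\int_{T_x}\varphi p\qquad\text{and}\qquad P(x)\bigg|\int_a^x\frac{\varphi p}{P^2}\bigg|
\]
are at most $5sc_0+c_1(2\alpha+5s|\beta|\kappa)/\gamma^2$.
\end{lemma}

\begin{proof}
By reflection we may assume that $x\ge a$. If $\varphi p$ is replaced by $|P'|$, both expressions are at most $1$, by Lemma \ref{Plem}(ii). In view of Lemma \ref{Plem}(iii), it remains to prove the bound $5s$ for $\varphi=1$. For $y\ge a$, parts (i) and (ii) of that lemma give
\[
5sP(y)\ge4\sup_{y'\ge y}F(y')(1-F(y'))\ge\min\{1,2(1-F(y))\}.
\]
This bounds the first expression. For the second, put $\varepsilon=5sP(x)$ and note that $5sP\ge\varepsilon$ on $[a,x]$. The substitution $v=1-F(y)$ bounds the expression by
\[
5s\,\varepsilon\int_0^1\frac{\mathrm dv}{\max\{\varepsilon,\min\{1,2v\}\}^2}.
\]
The integral equals $\varepsilon^{-1}$ if $\varepsilon\le1$, and $\varepsilon^{-2}$ otherwise.
\end{proof}

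\section{The Stein equation for the generalized hyperbolic distribution}

\subsection{A quantitative Stein characterisation}

Let $\partial=r\,\mathrm d/\mathrm dx$. This is differentiation in the coordinate $y$ defined by $x=\delta\sinh y$. Let $\mathcal F=\{f\in C_c^\infty(\R):Df(0)=0\}$. For $f\in\mathcal F$ we have $\cA f\in C_c^\infty(\R)$, so that
\[
\Delta(W)=\sup\big\{|\E\cA f(W)|:\ f\in\mathcal F,\ \|\bu_f\|\le1,\ \|\partial\bu_f\|\le3\sigma\big\}\in[0,\infty]
\]
is defined for every real random variable $W$. We write $\dTV(W,Z)=\sup_B|\mathbb P(W\in B)-\mathbb P(Z\in B)|$, the supremum being over Borel sets.

\begin{theorem}\label{main}
Let $\lambda\in\R$, $\delta>0$, $\alpha>|\beta|$ and $Z\sim GH(\lambda,\alpha,\beta,\delta,0)$. Then $\E\cA f(Z)=0$ for all $f\in\mathcal F$, and every real random variable $W$ satisfies
\begin{equation}\label{tv}
\dTV(W,Z)\le9s\,\Delta(W).
\end{equation}
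For each choice of the parameters, there is a $W$ with $\dTV(W,Z)\ge\frac s8\Delta(W)>0$.
\end{theorem}

We derive this from the following bounds. For discontinuous $h$, equation (\ref{stein}) is understood almost everywhere, as are bounds on derivatives that exist only almost everywhere.

\begin{theorem}\label{factors}
Let the parameters be as in Theorem \ref{main}. Let $f_h$ be the admissible solution of (\ref{stein}) given by (\ref{soln}) below, and write $\bu=\bu_{f_h}$.
\begin{itemize}
\item[(i)] If $h:\R\to[0,1]$ is measurable, then $\|\bu\|<9s$ and $\|\partial\bu\|\le26\sigma s$. If $h=\mathbf 1_{(-\infty,x_0]}$, where $x_0$ is the median of $Z$, then every admissible solution $f$ has $\|\bu_f\|\ge s/8$.
\item[(ii)] If $h$ is $1$-Lipschitz, then $\|\bu\|\le120s_1$ and $|\partial\bu|+\sigma^{-1}|\partial^2\bu|\le C(\sigma s_1+r)$, where $C$ is an absolute constant. If $h(x)=x$, then every admissible solution $f$ has $\|\bu_f\|\ge s_1/10$.
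\item[(iii)] If $h:\R\to[0,1]$ is of class $C^n$, then
\[
\|\partial^{n+1}\bu\|\le C_n\Big(\sigma^{n+1}s+\sum_{j=1}^n\sigma^{n-j}\|\partial^jh\|\Big),
\]
where $C_n$ depends only on $n$.
\end{itemize}
\end{theorem}

The proofs require three lemmas. First we rewrite the operator. By (\ref{reg}), the relation $Df=xg$ and the definition of $\cA f$ are the two rows of the system
\begin{equation}\label{system}
\partial\bu_f=A\bu_f+(0,\cA f),\qquad A=\begin{pmatrix}-\beta r&\alpha x\\ \alpha x&-\beta r-2\lambda t\end{pmatrix}.
\end{equation}
The matrix $A$ is smooth and symmetric. Let $(J_1,J_2)$ be $(I_-,I_+)$ if $\lambda\ge0$ and $(I_+,I_-)$ if $\lambda<0$, and define
\begin{gather*}
\bk=\e^{-\beta x}r^{-\nu}(-K_\nu,K_{\nu+1}),\qquad \bj=\e^{-\beta x}r^{-\nu}(J_1,J_2),\\
\bn=c\,\e^{\beta x}r^{\nu+1}(K_{\nu+1},K_\nu).
\end{gather*}
The formulas (\ref{diff}) show that $\partial\bk=A\bk$, $\partial\bj=A\bj$ and $\partial\bn=-A\bn$. The second component of $\bn$ is $rp$. Hence, for every admissible $f$,
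\begin{equation}\label{green}
(\bn\cdot\bu_f)'=p\,\cA f,\qquad\text{where}\quad|\bn|\le\sqrt2P .
\end{equation}

A star will indicate objects attached to $Z_*\sim GH(-\lambda,\alpha,-\beta,\delta,0)$. Thus
\[
p_*=c_*\e^{-\beta x}r^{-\nu-1}K_{\nu+1},\qquad P_*=c_*\e^{-\beta x}r^{-\nu}K_+,
\]
and $a_*$ is the point at which $P_*$ is largest. The constants $\gamma$, $\kappa$ and $s$ are the same for $Z_*$ as for $Z$.

The next formula is the variation of parameters solution of \cite[Lemma 3.4]{gaunt gh}, with two changes. The base point is $a_*$ rather than $0$, and $I_\nu$ is replaced by $I_{-\nu}$ when $\lambda<0$.

\begin{lemma}\label{solve}
Let $h$ be measurable and of at most linear growth. Then
\begin{equation}\label{soln}
\bu(x)=\alpha\bk(x)\int_{a_*}^x\e^{\beta w}r(w)^\nu J_1(\alpha r(w))\tilde h(w)\dd w+\frac\alpha c\,\bj(x)\int_{-\infty}^x\tilde hp
\end{equation}
equals $\bu_{f_h}$ for an admissible solution $f_h$ of (\ref{stein}), and
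\begin{equation}\label{master}
|\bu(x)|\le\sqrt2P_*(x)\bigg|\int_{a_*}^x\frac{|\tilde h|p_*}{P_*^2}\bigg|+\frac{\sqrt2}{P(x)}\bigg|\int_{T_x}\tilde hp\bigg| .
\end{equation}
\end{lemma}

\begin{proof}
By the Wronskian formula (\ref{wron}),
\[
\partial\bu-A\bu=z\tilde h\,(0,\,J_1K_{\nu+1}+J_2K_\nu)=(0,\tilde h).
\]
So $f_h=u_1/\alpha$ is admissible, with $g=u_2/r$, and solves (\ref{stein}). Lemma \ref{bessel}(iii) gives $zJ_1K_+^2\le K_{\nu+1}$ and $z\max\{J_1,J_2\}K_+\le1$, for either sign of $\lambda$. Consequently
\[
|\bk|\le\frac{\sqrt2P_*}{c_*},\qquad \alpha\e^{\beta x}r^\nu J_1\le\frac{c_*p_*}{P_*^2},\qquad\frac\alpha c|\bj|\le\frac{\sqrt2}P .
\]
Together with $\int_\R\tilde hp=0$, these inequalities prove (\ref{master}).
\end{proof}

The derivatives can be bounded without any further use of Bessel functions. In the next two lemmas, $m$ is a positive $C^1$ function with $|\partial m|\le m$.

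\begin{lemma}\label{scalar}
Let $\rho\in C^1(\R)$ satisfy $|\partial\rho|\le|\rho|+\kappa$. Let $\phi$ be locally absolutely continuous with $\partial\phi=\rho\phi+b$. If $|b|\le m$ and $\sigma|\phi|\le m$ on $\R$, then $|\rho\phi|\le2m$.
\end{lemma}

\begin{proof}
We work in the coordinate $y$. Suppose that $|\rho\phi|>2m$ at $y_0$. Reversing the direction of $y$ if necessary, we may assume that $\rho(y_0)>0$. Let $[y_0,y_1)$ be the maximal interval on which $|\rho\phi|>2m$. There $\rho>2\sigma$ and $|b/\phi|\le\rho/2$, so
\[
\partial\log(|\phi|/m)\ge\rho/2-1\ge1+\sqrt\kappa,\qquad\partial\log\rho\ge-1-\kappa/(2\sigma)\ge-1-\sqrt\kappa .
\]
Thus $|\rho\phi|/m$ is non-decreasing on this interval, and so $y_1=\infty$. The first inequality then makes $|\phi|/m$ unbounded, a contradiction.
\end{proof}

Higher derivatives are handled by differentiating the equation, in the spirit of \cite{dgv}.

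\begin{lemma}\label{deriv}
Let $n\ge0$, and suppose that $\tilde h$ has weak derivatives satisfying $|\partial^j\tilde h|\le\frac12\sigma^jm$ for $0\le j\le n$. If $\partial\bu=A\bu+(0,\tilde h)$ and $\sigma|\bu|\le m$, then
\[
|A\bu|\le2\sqrt2\,m\qquad\text{and}\qquad|\partial^{n+1}\bu|\le C_n\sigma^nm,
\]
where $C_n$ depends only on $n$.
\end{lemma}

\begin{proof}
Define $\theta\in(0,\pi/2)$ by $\cot2\theta=\lambda/z$. The unit vectors $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$ are eigenvectors of $A$, with eigenvalues
\begin{equation}\label{eig}
\rho_\pm=\zeta_\pm+td_\pm,\qquad\zeta_\pm=\pm\alpha x-\beta r,\qquad d_\pm=-\lambda\pm\big(\sqrt{\lambda^2+z^2}-z\big).
\end{equation}
The coordinates $u_\pm$ of $\bu$ in this basis satisfy $\partial u_\pm=\rho_\pm u_\pm+b_\pm$, where
\[
b_+=u_-\partial\theta+\tilde h\sin\theta,\qquad b_-=-u_+\partial\theta+\tilde h\cos\theta .
\]
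We have $\partial z=tz$ and $\partial t=1-t^2$. Hence $|\partial\theta|\le\ell z/(2(\ell^2+z^2))\le1/4$, and so $|b_\pm|\le m$. Also $|d_\pm|\le2\ell$ and $|zd_\pm'(z)|\le\ell$, so $|\partial(td_\pm)|\le2\ell$. Finally, $|\partial\zeta_\pm|=(\zeta_\pm^2+\omega^2)^{1/2}\le|\rho_\pm|+2\ell+\omega$. Altogether $|\partial\rho_\pm|\le|\rho_\pm|+\kappa$, and Lemma \ref{scalar} gives $|\rho_\pm u_\pm|\le2m$. This proves the first bound, and also the case $k=0$ of
\begin{equation}\label{ind}
|\rho_\pm\partial^ku_\pm|+|\partial^{k+1}u_\pm|\le C\sigma^km,\qquad0\le k\le n .
\end{equation}
Here and below $C$ depends only on $n$, and may change from line to line.

If $\ell>0$, then $\theta$ and $d_\pm/\ell$ are functions of $\log(z/\ell)$ that depend only on the sign of $\lambda$ and have bounded derivatives of all orders. If $\ell=0$, then $\theta=\pi/4$ and $d_\pm=0$. Since $\partial\log z=t=\tanh y$ and $\partial^2\zeta_\pm=\zeta_\pm$, it follows that
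\[
|\partial^j\theta|\le C,\qquad|\partial^j\rho_\pm|\le C(|\rho_\pm|+\sigma^2),\qquad j\le n+1 .
\]
Let $1\le k\le n$, and assume (\ref{ind}) for all smaller indices. Then $|\partial^iu_\pm|\le C\sigma^{i-1}m$ for $0\le i\le k$. The function $\phi=\partial^ku_\pm$ satisfies $\partial\phi=\rho_\pm\phi+b$, with
\[
b=\partial^kb_\pm+\sum_{j=1}^k\binom kj\partial^j\rho_\pm\,\partial^{k-j}u_\pm .
\]
The preceding bounds give $|b|+\sigma|\phi|\le C\sigma^km$. Lemma \ref{scalar}, with $C\sigma^km$ in place of $m$, now proves (\ref{ind}) for $k$. Rotating back to the original basis completes the proof.
\end{proof}

\noindent\emph{Proof of Theorem \ref{factors}.} \emph{Upper bounds.} Let $0\le h\le1$, so that $|\tilde h|\le1$. By Lemma \ref{hardy} for $Z_*$, the first term of (\ref{master}) is at most $5\sqrt2s$. In the second term,
\[
\bigg|\int_{T_x}\tilde hp\bigg|=\big|\operatorname{Cov}(h(Z),\mathbf 1_{\{Z\le x\}})\big|\le F(x)(1-F(x))\le\tfrac54sP(x).
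\]
Hence $\|\bu\|\le\frac{25}4\sqrt2s<9s$. Apply Lemma \ref{deriv} with $m=9\sigma s$, which is at least $18$ by Lemma \ref{slem}. This gives $\|A\bu\|\le18\sqrt2\sigma s$, and so $\|\partial\bu\|\le18\sqrt2\sigma s+1\le26\sigma s$. Taking $m=9\sigma s+2\sum_{j=1}^n\sigma^{-j}\|\partial^jh\|$ instead proves (iii).

If $h$ is $1$-Lipschitz, then $|\tilde h(x)|\le\E|Z|+|x|$. Apply Lemma \ref{hardy} to both terms of (\ref{master}), and use Lemma \ref{Plem}(iii) and $\kappa\le\sqrt{17}\Lambda$. We obtain
\[
\|\bu\|\le\frac{2\sqrt2}{\gamma^2}\Big((2+20\sqrt2)\alpha+10s|\beta|\kappa\Big)\le120s_1 .
\]
Moreover, $\E|Z|\le4\sqrt2s_1/s\le3\sigma s_1$ and $|\partial h|\le r$. So Lemma \ref{deriv} applies for $n=0,1$ with $m=120\sigma s_1+2r$, and gives the derivative bounds in (ii).

\emph{Lower bounds.} Let $f$ be any admissible solution. We may assume that $\bu_f$ is bounded. Integrating (\ref{green}) gives
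\begin{equation}\label{low}
\bigg|\int_{-\infty}^x\tilde hp\bigg|\le\sqrt2P(x)\|\bu_f\| .
\end{equation}
For $h=\mathbf 1_{(-\infty,x_0]}$ and $x=x_0$, the left side is $1/4$. Since $P\le\sqrt2/s$, we get $\|\bu_f\|\ge s/8$.

Now let $h(x)=x$. Send $x$ to $+\infty$ if $\beta\ge0$, and to $-\infty$ otherwise. By (\ref{asym}), the left side of (\ref{low}) is asymptotic to $|x|p(x)/(\alpha-|\beta|)$, while $P(x)\sim|x|p(x)$. Therefore
\begin{equation}\label{low1}
\sqrt2\|\bu_f\|\ge(\alpha-|\beta|)^{-1}\ge\alpha/\gamma^2 .
\end{equation}
The other part of $s_1$ comes from $Z_*$. The matrix $A$ is symmetric, and the second component of $c_*\bk$ is $rp_*$. Hence (\ref{system}) gives $c_*(\bk\cdot\bu_f)'=2c_*\bk'\cdot\bu_f+p_*\tilde h$, and so
\[
\E Z_*-\E Z=-2c_*\int_\R\bk'\cdot\bu_f\dd x .
\]
Up to sign and order, the components of $c_*\bk$ are $P_*$ and $P_*/R$. The first has total variation $2P_*(a_*)$. The second has total variation at most $4P_*(a_*)$, because $1/R$ lies in $(0,1]$ and is monotone on each half-line. It follows that $|\E Z-\E Z_*|\le12\sqrt2\|\bu_f\|/s$.

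On the other hand, $U_*$ has the law of $-U$, and $\E[\omega\sinh U]=\lambda$. By (\ref{mix}) and Jensen's inequality,
\[
|\E Z-\E Z_*|=\frac{2|\beta|}{\gamma^2}\,\E\sqrt{\omega^2+(\omega\sinh U)^2}\ge\frac{2|\beta|\Lambda}{\gamma^2}.
\]
Thus $6\sqrt2\|\bu_f\|\ge|\beta|\Lambda s/\gamma^2$. Adding (\ref{low1}) gives $7\sqrt2\|\bu_f\|\ge s_1$, and $7\sqrt2<10$. \hfill$\square$

\vspace{2mm}

\noindent\emph{Proof of Theorem \ref{main}.} Integrating (\ref{green}) shows that $\E\cA f(Z)=0$ for $f\in\mathcal F$.

By regularity of Borel measures, $\dTV(W,Z)$ is the supremum of $|\E\tilde h(W)|$ over $h\in C_c^\infty(\R)$ with $0\le h\le1$. Fix such an $h$. Then $f_h$ and $\bu$ are smooth. We have seen that $A\bu$ is bounded, and $|\rho_\pm|\ge(\alpha-|\beta|)|x|-O(1)$ by (\ref{eig}). Hence $\bu(x)=O(1/|x|)$ as $|x|\to\infty$.

Choose $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $\chi_n(x)=\chi(x/n)$ and $f_n=\chi_nf_h\in\mathcal F$. Then
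\[
\bu_{f_n}=\chi_n\bu+(0,\,r\chi_n'f_h/x).
\]
On the support of $\chi_n'$, $|x|$ is of order $n$, $\bu=O(n^{-1})$ and $\partial\bu=O(1)$. So, uniformly in $x$,
\[
\bu_{f_n}=\chi_n\bu+O(n^{-2}),\quad\partial\bu_{f_n}=\chi_n\partial\bu+O(n^{-1}),\quad A\bu_{f_n}=\chi_nA\bu+O(n^{-1}).
\]
By Theorem \ref{factors}(i), $f_n/(9s)$ belongs to the class defining $\Delta$ for large $n$. By (\ref{system}), $\cA f_n=\chi_n\tilde h+O(n^{-1})$. Letting $n\to\infty$ gives $|\E\tilde h(W)|\le9s\Delta(W)$, which proves (\ref{tv}).

Finally, let $W$ have the law of $Z$ conditioned on $Z\le x_0$. Then $\dTV(W,Z)=1/2$. By (\ref{green}), $\E\cA f(W)=2\,\bn(x_0)\cdot\bu_f(x_0)$ for $f\in\mathcal F$. Hence $\Delta(W)\le2\sqrt2P(x_0)\le4/s$, and $\Delta(W)>0$ by (\ref{tv}). \hfill$\square$

\begin{remark}\label{large}
The choice of base point in (\ref{soln}) matters. Take $\lambda=0$, $\beta>0$ and $h=\mathbf 1_{(-\infty,0]}$. Then $a_*=-\delta\beta/\gamma$, and $\tilde h\ge1/2$ on $(-\infty,0]$. At $x=a_*$, the solution of \cite{gaunt gh} differs from $f_h$ by
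\[
\frac{\e^{-\omega}}\alpha\int_{a_*}^0\frac{\e^{\beta w}\cosh(\alpha r(w))}{r(w)}\tilde h(w)\dd w .
\]
As $\delta\to\infty$ with $\alpha$ and $\beta$ fixed, this is at least a positive multiple of $\delta^{-1}\e^{(\alpha-\gamma)\delta}$. In contrast, $\|f_h\|=O(\delta^{-1/2})$.
\end{remark}

\subsection{Polynomial Stein operators}

A \emph{polynomial Stein operator} for $Z$ is a linear differential operator $\cL$ with polynomial coefficients such that $\E\cL\phi(Z)=0$ for all $\phi\in C_c^\infty(\R)$. If $\phi\in C_c^\infty(\R)$, then $x^2\phi\in\mathcal F$. Also $xD\phi-\phi\in\mathcal F$, with $g=D^2\phi$. Hence
\[
\cQ\phi=\cA(x^2\phi)\qquad\text{and}\qquad\cT\phi=\cA(xD\phi-\phi)
\]
are polynomial Stein operators. The first is due to Gaunt \cite{gaunt gh} and has leading coefficient $xr^2$. The second is (\ref{third}). Removing an apparent singularity by raising the order is a classical idea \cite{ince}. Up to taking adjoints, the pair $x^2$, $xD-1$ is a form of the standard example of a non-principal ideal in the Weyl algebra (see \cite{agg}).

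\begin{theorem}\label{poly}
Let the parameters be as in Theorem \ref{main}.
\begin{itemize}
\item[(i)] A real random variable $W$ has the law of $Z$ if and only if $\E\cT\phi(W)=0$ for all $\phi\in C_c^\infty(\R)$.
\item[(ii)] The polynomial Stein operators for $Z$ are exactly the operators $\cQ\cB_1+\cT\cB_2$, where $\cB_1$ and $\cB_2$ are differential operators with polynomial coefficients.
\item[(iii)] Those of order at most two are the operators $\phi\mapsto\cQ(b\phi)$, with $b$ a polynomial. If $b\neq0$, the leading coefficient of such an operator vanishes at $0$.
\end{itemize}
\end{theorem}

By (iii), no single polynomial Stein operator generates all the others by right multiplication. Indeed, a generator would have order at most two, and $\cT$ could not be one of its multiples. For the normal distribution, one generator suffices \cite{agg}.

\begin{proof}
A superscript $*$ denotes the formal adjoint. Let $\cA_0$ and $\cT_0$ be the operators obtained from $\cA$ and $\cT$ by replacing $D$ with $\mathrm d/\mathrm dx$, that is, by conjugating with $\e^{\beta x}$.

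(i) Only sufficiency remains to be shown. The law of $W$ is a distributional solution of a linear differential equation with smooth coefficients and non-vanishing leading coefficient. It therefore has a smooth density, which we write as $\e^{\beta x}\psi(x)$, and $\cT_0^*\psi=0$. Since $\cT_0$ changes sign under $x\mapsto-x$, the even and odd parts $\psi_e$ and $\psi_o$ of $\psi$ solve the same equation. They satisfy
\[
|\psi_o|\le\psi_e,\qquad\int_\R\e^{-|\beta x|}\psi_e(x)\dd x<\infty .
\]
For $x\ne0$ we have
\[
\cT_0^*\varphi=-x^{-1}(x^2\cA_0^*\varphi)',\qquad\cA_0^*\varphi=(r^2\varphi'/x)'-2\nu\varphi'-\alpha^2x\varphi .
\]
So every smooth solution of $\cT_0^*\varphi=0$ satisfies
\begin{equation}\label{first}
x^2\cA_0^*\varphi=-\delta^2\varphi'(0).
\end{equation}
In particular, $\cA_0^*\psi_e=0$. Now $\cA_0^*$ is $\cA_0$ with $\nu$ replaced by $-\nu$, so $\psi_e$ is a linear combination of $r^\nu K_\nu$ and $r^\nu I_\nu$. As $\alpha>|\beta|$, integrability excludes the second function. Hence $\psi_e$ decays exponentially, and so does $\psi_o$.

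Take $\varphi=\psi_o$ in (\ref{first}), and integrate against $\chi(x-n)$, where $\chi\in C_c^\infty(\R)$ has integral $1$. Integration by parts shows that the left side tends to $0$ as $n\to\infty$. Thus $\psi_o'(0)=0$. By oddness $\psi_o(0)=\psi_o''(0)=0$, and uniqueness for the third order equation gives $\psi_o=0$. The density of $W$ is therefore $p$.

(ii) Let $\cL$ be a polynomial Stein operator, so that $\cL^*p=0$. Division with remainder gives $\cL=\cA\cB+\cL_1$, where $\cB$ and $\cL_1$ have rational coefficients and $\cL_1$ has order at most one. Away from poles, $\cA^*p=0$ and hence $\cL_1^*p=0$. But $p'/p$ is not rational, since it has the different limits $\beta\mp\alpha$ at $\pm\infty$. So $\cL_1=0$.

We claim that if $f$ is meromorphic and $\cA f$ is holomorphic near a point of $\mathbb C$, then $f$ and $g=Df/x$ are holomorphic there. By conjugation it suffices to treat $\cA_0$. The claim is clear away from $0$ and $\pm\mathrm i\delta$. At $0$, a pole of $g$ would give $r^2g'$ a pole of higher order than the other terms of (\ref{reg}). So $g$, and with it $f$, is holomorphic. At $\pm\mathrm i\delta$, use the local coordinate $w=x^2+\delta^2$ and write $f=\sum_jf_jw^j$. Then
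\[
x^{-1}\cA_0f=\sum_j\big(4j(j+\nu)f_j-\alpha^2f_{j-1}\big)w^{j-1}.
\]
The coefficients with $j=0,-1,\ldots$ vanish, which gives successively $f_{-1}=0$, $f_{-2}=0$, and so on. This proves the claim.

It follows that $\cB$ and $\cB_1=x^{-1}D\cB$ map polynomials to polynomials. Applying them to $1,x,x^2,\ldots$ in turn shows that their coefficients are polynomials. Since $\cB=x^2\cB_1-(xD-1)\cB$, we obtain $\cL=\cQ\cB_1-\cT\cB$. The converse is immediate.

(iii) In this case $\cB$ is multiplication by a polynomial $b_0$. The operator $\cB_1=x^{-1}(b_0D+b_0')$ has polynomial coefficients only if $x^2$ divides $b_0$.
\end{proof}

\subsection{Limiting cases and an application of Theorem \ref{main}}

The constant $s$ depends only on $\lambda$ and $\omega=\delta\gamma$, and it stays finite in the standard limits of the GH family. The variance-gamma limit is $\delta\downarrow0$ with $\lambda>0$. The Student limit, skewed if $\beta\ne0$, is $\alpha\downarrow|\beta|$ with $\lambda<0$. In both, $s$ increases to $\Gamma(\ell)(\e/\ell)^\ell$. In the GIG limit, $\omega$ tends to a positive constant, and hence so does $s$. The factor $(\alpha/\gamma)^{2\lambda}$, which occurs for $\lambda\ge1$ in the variance-gamma bounds (3.10) and (3.11) of \cite{gaunt factors}, has no counterpart in our bounds.

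We end by illustrating how $\Delta(W)$ can be estimated.

\begin{corollary}
Let $|\lambda|>1$. Let $W$ follow the variance-gamma limit of $Z$ if $\lambda>1$, and the Student limit if $\lambda<-1$, with the other parameters unchanged. Then
\[
\dTV(W,Z)\le\frac{9s\,\delta^2\gamma^2}{2(|\lambda|-1)} .
\]
For $|\lambda|\ge2$, this is at most an absolute constant times $\delta^2\gamma^2|\lambda|^{-3/2}$.
\end{corollary}

\begin{proof}
We have $W=\beta V_0+\sqrt{V_0}N$, with $V_0$ independent of $N$. The density of $V_0$ is proportional to $v^{\lambda-1}\e^{-\gamma^2v/2}$ in the first case and to $v^{\lambda-1}\e^{-\delta^2/(2v)}$ in the second. Gaussian integration by parts gives $\E[V_0D\phi(W)\mid V_0]=\E[W\phi(W)\mid V_0]$ for $\phi\in C_c^\infty(\R)$.

Let $f\in\mathcal F$. This class does not depend on $\alpha$ or $\delta$, so we may pass to the limit in $\E\cA f(Z)=0$. Subtracting the limiting identity from $\E\cA f(W)$ gives, in the two cases,
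\begin{align*}
\E\cA f(W)&=\delta^2\E Dg(W)=\delta^2\E[V_0^{-1}Wg(W)],\\
\E\cA f(W)&=-\gamma^2\E[Wf(W)]=-\gamma^2\E[V_0Wg(W)].
\end{align*}
Now $|xg|\le\|\bu_f\|$. Also $\delta^2\E V_0^{-1}$ in the first case, and $\gamma^2\E V_0$ in the second, equal $\omega^2/(2(\ell-1))$. Theorem \ref{main} and Lemma \ref{slem} complete the proof.
\end{proof}

\appendix

\section{Properties of modified Bessel functions}

We take the following facts from \cite[Chapter 10]{olver}. For $\mu\in\R$ and $z>0$,
\begin{gather}
K_\mu(z)=K_{-\mu}(z)=\frac12\int_\R\e^{\mu w-z\cosh w}\dd w,\label{Kint}\\
(z^{\pm\mu}K_\mu)'=-z^{\pm\mu}K_{\mu\mp1},\qquad(z^{\pm\mu}I_\mu)'=z^{\pm\mu}I_{\mu\mp1},\label{diff}\\
I_\mu K_{\mu+1}+I_{\mu+1}K_\mu=1/z,\label{wron}\\
K_\mu\sim\sqrt{\pi/(2z)}\,\e^{-z},\qquad I_\mu\sim\e^z/\sqrt{2\pi z},\qquad z\to\infty .\label{asym}
\end{gather}
For $\mu>0$, $K_\mu\sim\frac12\Gamma(\mu)(2/z)^\mu$ as $z\downarrow0$. For $\mu\ge-1/2$, the functions $z^{-\mu}K_\mu$ and $z^{-\mu}I_\mu$ are Laplace transforms of positive measures on $[1,\infty)$ and $[-1,1]$, respectively. This follows from formulas 10.32.8 and 10.32.2 of \cite{olver} when $\mu>-1/2$. When $\mu=-1/2$, the two functions are multiples of $\e^{-z}$ and $\cosh z$.

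Part (i) of the next lemma is known (see \cite{segura}); we include the short proof.

\begin{lemma}\label{bessel}
In the notation of Section 2, the following hold for all $\ell\ge0$ and $z>0$.
\begin{itemize}
\item[(i)] $R\ge1$, $R'\le0$ and $zR\le\sqrt{\ell^2+z^2}+\ell$. The last bound is equivalent to $z/R\ge\sqrt{\ell^2+z^2}-\ell$.
\item[(ii)] $\sqrt{\pi/(2z)}\,M(z)\le K_+\le\sqrt{\pi/z}\,M(z)$.
\item[(iii)] $0<I_+\le I_-\le1/(zK_+)$ and $zI_+K_+^2\le K_-$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu=\ell-1/2$.

(i) We have $R=-(\log(z^{-\mu}K_\mu))'$. The Laplace representation therefore gives $R\ge1$ and $R'\le0$. By (\ref{diff}), $R'=R^2-2\ell R/z-1$, and solving $R'\le0$ for $R$ gives the bound.

(ii) We have $\log M=\ell\operatorname{arsinh}(\ell/z)-\sqrt{\ell^2+z^2}$ and $zM'/M=-\sqrt{\ell^2+z^2}$. So, by (i), the function $H=\sqrt{2z/\pi}\,K_+/M$ satisfies
\[
zH'/H=\sqrt{\ell^2+z^2}-\ell-z/R\le0 .
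\]
Also $H(\infty)=1$. If $\ell=0$, then $H=1$. If $\ell>0$, then $H(0+)=\pi^{-1/2}\Gamma(\ell+\frac12)(\e/\ell)^\ell$. This increases with $\ell$, because the digamma function $\Psi$ is concave and so $\Psi(\ell+\frac12)\ge\int_\ell^{\ell+1}\Psi=\log\ell$. By Stirling's formula its limit is $\sqrt2$. Hence $1\le H\le\sqrt2$.

(iii) We have $I_+/I_-=(\log(z^{-\mu}I_\mu))'\le1$ by the Laplace representation. Formula (\ref{wron}) gives $zI_-K_+\le1$ and $zI_+K_{\ell+3/2}\le1$. Finally, $K_+^2\le K_-K_{\ell+3/2}$ by the Cauchy--Schwarz inequality applied to (\ref{Kint}).
\end{proof}

\end{document}
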